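# The Three Noise Regimes of Hierarchical Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive spectral bisection is a standard way to build a hierarchy from noisy similarities. Balakrishnan, Xu, Krishnamurthy and Singh showed that it resolves clusters of size $m$ under noise growing almost like $(m/\log n)^{1/4}$. They assumed bounded similarities, balanced splits and a restriction on the range of between-cluster similarities, and they asked whether their analysis is tight. We remove all three assumptions and determine the worst-case noise threshold of the same algorithm at a split, up to absolute constants, for all cluster sizes, gaps and ranges. Under the original assumptions the exponent improves from $1/4$ to $1/2$. For Gaussian noise and fixed parameters we find the threshold of a split of $n$ points with its exact constant. Its order is $\sqrt{n/\log n}$, $n^{1/4}/\sqrt{\log n}$ or $1/\sqrt{\log n}$, according to whether the range restriction holds, becomes an equality, or is reversed.

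## 1 Introduction

A divisive clustering method splits the data in two and recurses on both parts. The simplest spectral method of this kind, called HS, splits by the signs of the Fiedler vector of the combinatorial Laplacian. It is always correct when similarities within clusters exceed those between clusters [2]. Measured similarities are noisy, and this paper asks how much noise HS can withstand.

Balakrishnan et al. [2] gave a sufficient condition for matrices whose entries may vary within each block. Their condition is polynomially far from their minimax lower bound. It also gives nothing when the between-cluster similarities vary widely. We prove three results.

- We give a non-asymptotic recovery guarantee for HS on every noisy hierarchical block matrix. The admissible noise at each split is read off from a quadratic equation. The guarantee contains the main theorem of [2].
- We show that this noise level is optimal for HS up to an absolute constant, for all values of the parameters.
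- For i.i.d. Gaussian noise we identify the exact constant in each of three regimes.

## 2 Related Work and Definitions

The closest result is Theorem 1 of [2], which we recall in Section 3. Krishnamurthy et al. [9] apply that analysis to active clustering with bounded noise. Chen et al. [5] study Laplacian splitting of non-constant hierarchical distance matrices. They assume an analogue of the range restriction, and they need every entry of the error to be small compared with its margin.

Sharper results are available when between-cluster similarities are constant. Abbe et al. [1] developed a leave-one-out analysis of eigenvector entries. Deng et al. [6] used it to show that Laplacian bisection attains the exact recovery threshold of the symmetric two-block model. Lei et al. [10] prove consistency of HS for hierarchical block models with boundedly many clusters of linear size. Bhaskara et al. [4] let the probabilities inside two equal clusters vary in a bounded range, with a constant probability across. These papers cover sparse graphs, which our subgaussian bounds do not. They do not treat varying between-cluster similarities, and their arguments rely on a gap in the spectrum.

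Our analysis needs no eigengap. It minimizes the Rayleigh quotient over an orthant, as in non-negative PCA [12], but only as a proof device. We combine this with leave-one-out comparison [1], the stability of variational inequalities [11] and Talagrand's comparison inequality [13]. For the Gaussian constants we also borrow a decoupling identity of Huang and Landon [8] and the effective-potential bound for M-matrices [7].

### 2.1 Definitions

A *binary hierarchy* on $n$ points is obtained by repeatedly splitting a cluster into two nonempty children, starting from the whole set. Its leaves may have any size.

**Definition 1.** Given a symmetric matrix $A$, a split has **type** $(a,b,g,r)$, with gap $g>0$ and range $r\ge0$, if its children have sizes $a\le b$ and there is a number $\beta$ such that

- $A_{ij}\in[\beta-r,\beta]$ when $i,j$ lie in different children;
- $A_{ij}\ge\beta+g$ when $i\ne j$ lie in the same child.

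The matrix $A$ is **ideal** if every split $s$ has some type $(a_s,b_s,g_s,r_s)$. We write $m_s=a_s+b_s$.

**Definition 2.** A **noisy hierarchical block matrix** (noisy HBM) with scale $\sigma>0$ is $W=A+R$, where $A$ is ideal and $R$ is symmetric with zero diagonal. The entries $R_{ij}$, $i<j$, are independent and satisfy $\mathbb Ee^{xR_{ij}}\le e^{\sigma^2x^2/2}$ for all real $x$.

This is the model of [2], with $r_s=\beta_s-\alpha_s$ and $g_s=\min\{\alpha_{s\cdot L},\alpha_{s\cdot R}\}-\beta_s$. That paper states independence only within rows. We read it as joint independence, because its operator norm bound fails otherwise: with random signs $\varepsilon_i$, the matrix $R_{ij}=\sigma\varepsilon_i\varepsilon_j$ has independent entries in each row and norm $\sigma(n-1)$.

**Definition 3.** The **Laplacian** of a symmetric matrix $M$ is $L_M=D_M-M$, where $D_M=\operatorname{diag}(M\mathbf 1)$. A **Fiedler vector** is a minimizer of $x^\top L_Mx/\|x\|^2$ over nonzero $x\perp\mathbf 1$.

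Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and "w.h.p." means with probability tending to one.

## 3 Algorithm and Main Results

> **Algorithm HS** [2]. Compute a Fiedler vector $v$ of $L_W$. Split the points into $\{i:v_i\ge0\}$ and $\{i:v_i<0\}$. Recurse on the two principal submatrices.

The main theorem of [2] makes three assumptions:

1. $0<A_{ij}\le\beta^*$ for a constant $\beta^*$;
2. $b_s\le\eta a_s$ for a constant $\eta$;
3. the range restriction $g_s>\eta r_s$.

Let $\gamma^*$ be the minimum of $g_s-\eta r_s$ over splits with $m_s\ge m$. Let $\kappa^\star=\min\{\alpha_0,\gamma^*/(1+\eta)\}$, where $\alpha_0$ is the lower bound on similarities across the first split. The theorem says that HS recovers all clusters of size at least $m=\omega(\log n)$ if

$$\sigma=o\Big(\min\Big\{\kappa^{\star5}\sqrt{m/\log n},\ \kappa^{\star4}(m/\log n)^{1/4}\Big\}\Big).\tag{1}$$

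We replace the three assumptions by one number for each split.

**Definition 4.** The **margin** of a split is $\Gamma=ag-br$. Its **tolerance** is $\tau=\max\{g,\tau_0\}$, where $\tau_0$ is the positive root of

$$\tau_0\big(\tau_0\sqrt{a+b}-\Gamma\big)=ag^2.\tag{2}$$

With $m=a+b$, we have, up to absolute constants,

$$\tau_0\asymp\begin{cases}\Gamma/\sqrt m&\text{if }\Gamma\ge g\sqrt a\,m^{1/4},\\ g\sqrt a\,m^{-1/4}&\text{if }|\Gamma|\le g\sqrt a\,m^{1/4},\\ ag^2/|\Gamma|&\text{if }\Gamma\le-g\sqrt a\,m^{1/4}.\end{cases}$$

**Theorem 1.** *Let $W$ be any noisy HBM. Let $\mathcal S$ be a set of splits that contains all ancestors of its members, and let $N=\sum_{s\in\mathcal S}m_s$.*

*(a) There is an absolute constant $c>0$ such that, for every $\delta\in(0,1)$, if*
$$\sigma\sqrt{\log(n/\delta)}\le c\,\tau_s\quad\text{for all }s\in\mathcal S,$$
*then HS recovers every split in $\mathcal S$ exactly with probability at least $1-\delta$.*

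*(b) For every $\epsilon\in(0,1)$ there is $m_0(\epsilon)$ such that, if*
$$m_s\ge m_0(\epsilon)\quad\text{and}\quad\sigma\sqrt{2\log N}\le(1-\epsilon)\,\Gamma_s/\sqrt{m_s}\quad\text{for all }s\in\mathcal S,$$
*then HS recovers every split in $\mathcal S$ exactly with probability at least $1-12N^{-\epsilon}$.*

We note three consequences.

1. Under the assumptions of [2], $\Gamma_s\ge m_s\gamma^*/(1+\eta)$ whenever $m_s\ge m$. Since $\tau_s\ge\Gamma_s/\sqrt{m_s}$ and $\kappa^\star$ is bounded, part (a) implies their theorem. The depth is $O(\log n)$, so $\log N\sim\log n$, and part (b) replaces (1) by
$$\sigma\le(1-\epsilon)\,\frac{\gamma^*}{1+\eta}\sqrt{\frac m{2\log n}}.$$
This holds for every $m$ above a constant, with success probability tending to one.

2. The tolerance does not depend on the largest or smallest similarity. Arbitrarily strong structure inside the children does not reduce it.

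3. If $r=0$, then $\tau\asymp g\max\{1,a/\sqrt{a+b}\}$. The guarantee begins to grow once the smaller child exceeds the square root of its parent's size.

The tolerance cannot be improved for any choice of the parameters.

**Theorem 2.** *Take any sequence of types $(a,b,g,r)$ with $n=a+b\to\infty$. There are noisy HBMs with a single split of that type and with $\sigma\sqrt{\log n}=30\tau$ on which HS fails to recover the split w.h.p.*

A noisy HBM with scale $\sigma$ also has every larger scale. The worst-case threshold of HS at a split of $n$ points is therefore $\Theta(\tau/\sqrt{\log n})$.

The noise in Theorem 2 is Gaussian on one submatrix and zero elsewhere. For i.i.d. Gaussian noise and fixed parameters we obtain exact constants.

**Theorem 3.** *Fix $g>0$, $r\ge0$ and a rational $\eta\ge1$. Let $b=\eta a$, $n=a+b\to\infty$ and $\gamma=g-\eta r$. Define*
$$t_*=\begin{cases}\gamma\sqrt n/(1+\eta)&\text{if }\gamma>0,\\ g\,(2n)^{1/4}/\sqrt{1+\eta}&\text{if }\gamma=0,\\ g+g^2/|\gamma|&\text{if }\gamma<0.\end{cases}$$
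*Let the $R_{ij}$, $i<j$, be i.i.d. $\mathcal N(0,\sigma^2)$, where $\sigma\sqrt{2\log n}=\rho\,t_*$ for a fixed $\rho>0$.*

*(a) If $\rho<1$, then for every sequence of ideal matrices whose first split has type $(a,b,g,r)$, HS recovers that split w.h.p.*

*(b) If $\rho>1$, then for some such sequence HS fails to recover it w.h.p.*

### 3.1 Information-Theoretic Limits

For $a=b$, the minimax noise level over all estimators has order $g\sqrt{n/\log n}$ [2, Theorems 3 and 4]. By Theorems 1 and 2, HS attains this rate exactly when $r/g$ stays below a constant smaller than one. For $a=b$ and $r=0$, our value $t_*=g\sqrt n/2$ is the known exact recovery threshold of $\mathbb Z_2$ synchronization [1, 3]. The two slower regimes are limitations of HS itself.

## 4 Proof Outlines

**Outline of proof of Theorem 1.** Let $v$ minimize the Rayleigh quotient among vectors with the correct weak signs and unit $\ell_1$ mass on each child. If no such minimizer has a zero coordinate, then $v$ is the Fiedler vector. At a zero coordinate $i$, the signal pushes $v_i$ away from zero with strength at least $g$. So it suffices to show $|(Rv)_i|<g$ there.

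If the minimum is well below $\Gamma$, then $v$ is stable when row $i$ of the noise is deleted, and a maximum principle bounds $\|v\|$. Otherwise $v$ may be unstable. In that case we show that $v$ solves a stable problem driven by a source of small $\ell_1$ norm, and we bound the noise uniformly over all such sources. The two cases together give (2).

**Outline of proof of Theorem 2.** We give a few points the lowest permitted similarity to the other child. The one with the smallest noisy degree produces a spike in the Fiedler vector. Large noise entries in its row then flip the signs of other points.

**Outline of proof of Theorem 3.** For Gaussian noise the degrees can be decoupled from the other entries. Success then follows once $\sigma\sqrt{2\log n}\,\|v\|$ is bounded below $g$, and we find the largest possible $\|v\|$. At $\gamma=0$, at most $n^{1/2+o(1)}$ points can compete for the spike, which fixes the constant.

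## 5 Discussion

These results settle the question in [2] about the tightness of its analysis of HS. The exponent $1/4$ is loose when the range restriction holds with a fixed margin, and it is the true exponent of $n$ at the boundary. We have not determined exact constants for non-Gaussian noise when $\gamma\le0$, or across the windows between regimes. Variance-sensitive versions for sparse graphs, and hierarchies with multiway splits, are also outside this paper.

## References

[1] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[2] S. Balakrishnan, M. Xu, A. Krishnamurthy, A. Singh. Noise thresholds for spectral clustering. *NIPS*, 2011.

[3] A. Bandeira. Random Laplacian matrices and convex relaxations. *Found. Comput. Math.*, 2018.

[4] A. Bhaskara, A. Jha, M. Kapralov, N. Manoj, D. Mazzali, W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. *NeurIPS*, 2024.

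[5] L. Chen, N. Josephs, E. Kolaczyk, L. Lin. Hierarchical clustering of networks via hierarchical distance matrices. arXiv:2607.29296, 2026.

[6] S. Deng, S. Ling, T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. *JMLR*, 2021.

[7] M. Filoche, S. Mayboroda, T. Tao. The effective potential of an M-matrix. *J. Math. Phys.*, 2021.

[8] J. Huang, B. Landon. Spectral statistics of sparse Erdős–Rényi graph Laplacians. arXiv:1510.06390, 2015.

[9] A. Krishnamurthy, S. Balakrishnan, M. Xu, A. Singh. Efficient active algorithms for hierarchical clustering. *ICML*, 2012.

[10] L. Lei, X. Li, X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531, 2020.

[11] J.-L. Lions, G. Stampacchia. Variational inequalities. *Comm. Pure Appl. Math.*, 1967.

[12] A. Montanari, E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inf. Theory*, 2016.

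[13] R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.

## A Proof of Theorem 1

The proof has five steps.

1. Reduce recovery to a bound at the zeros of a constrained minimizer.
2. Collect the required properties of the noise.
3. Prove the bound when there is a spectral gap.
4. Prove it when there may be none.
5. Combine the two cases.

By induction from the root, it suffices to show that one step of HS is correct on the principal submatrix of each true split in $\mathcal S$. Fix such a split, with children $S,T$ of sizes $a\le b$. Put $m=a+b$ and restrict all matrices to $S\cup T$.

Adding a constant to all entries of $W$ shifts $L_W$ on $\mathbf 1^\perp$ by a multiple of the identity. The diagonal of $W$ does not affect $L_W$. We may therefore take $\beta=0$ and $A_{ii}=g$.

### A.1 A Constrained Rayleigh Quotient

Define
$$\mathcal P=\Big\{w:\ w\ge0\text{ on }S,\ w\le0\text{ on }T,\ \sum_Sw_i=1,\ \sum_Tw_i=-1\Big\},\qquad u=\frac{\mathbf 1_S}a-\frac{\mathbf 1_T}b\in\mathcal P.$$
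Let $\mathcal P_i=\{w\in\mathcal P:w_i=0\}$, and ignore indices for which this set is empty. Let $\mathcal V$ be the space of vectors that sum to zero on each child.

Set $F_{ij}=-A_{ij}\in[0,r]$ for pairs across the split, and $F_{ij}=0$ otherwise. Put $f=F\mathbf 1$. Let $z_i$ be the sum of $R_{ij}$ over the child not containing $i$.

We use the identity $x^\top L_My=\sum_{i<j}M_{ij}(x_i-x_j)(y_i-y_j)$ throughout. For $h\in\mathcal V$ it gives $h^\top L_Ah\ge(ag-br)\|h_S\|^2+(bg-ar)\|h_T\|^2$. The same computation applies to $A+F$ with $r=0$. Hence
$$L_A\succeq\Gamma\quad\text{and}\quad L_{A+F}\succeq ag\qquad\text{on }\mathcal V.\tag{3}$$

For $\mathcal C=\mathcal P$ or $\mathcal P_i$, say that $x\in\mathcal C$ **solves** $(M,y,\mathcal C)$ if $(w-x)^\top(Mx-y)\ge0$ for all $w\in\mathcal C$.

**Lemma 4** (Stability; cf. [11]). *If $M$ is symmetric and $M\succeq K>0$ on $\mathcal V$, then $(M,y,\mathcal C)$ has a unique solution, and the solution is $1/K$-Lipschitz in $y$.*

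*Proof.* A minimizer of $\frac12x^\top Mx-y^\top x$ on $\mathcal C$ is a solution. If $x,x'$ are solutions for $y,y'$, adding their inequalities gives $K\|x-x'\|^2\le(x-x')^\top(y-y')$. □

Let $\lambda=\min_{w\in\mathcal P}w^\top L_Ww/\|w\|^2$, and call any $v$ attaining it a **minimizer**. Such a $v$ minimizes $w^\top(L_W-\lambda)w$ on $\mathcal P$, with value zero. Thus $v$ solves $(L_W-\lambda,0,\mathcal P)$, and $w^\top(L_W-\lambda)v\ge0$ for all $w\in\mathcal P$.

For $w\in\mathcal P$,
$$u^\top(L_W-\lambda)w=\frac m{ab}\Big(\sum_i(z_i-f_i)|w_i|-\lambda\Big).$$
Taking $w=v$ and then $w=u$ gives
$$\phi:=\sum_if_i|v_i|\le-\lambda+\sum_iz_i|v_i|,\qquad\lambda\le\sum_iz_i|u_i|=\frac m{ab}\mathbf 1_S^\top R\mathbf 1_T.\tag{4}$$
The first inequality is an equality when $v$ is an eigenvector.

**Lemma 5** (Sign criterion). *Suppose that $|(Rv)_i|<g$ whenever $v$ is a minimizer and $v_i=0$. Then the Fiedler vector is unique up to scaling, and it can be scaled to be positive on $S$ and negative on $T$.*

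*Proof.* Let $v$ be a minimizer and $y=(L_W-\lambda)v$. Taking $w=e_i-e_j$ shows that $y_i\ge y_j$ for $i\in S$, $j\in T$. Also
$$0=v^\top y=\sum_{i\in S,\,j\in T}|v_iv_j|(y_i-y_j).$$
So there is a number $\nu$ with $y\ge\nu$ on $S$, $y\le\nu$ on $T$, and $y=\nu$ on the support of $v$.

Suppose $v_i=0$ for some $i\in S$. At every such index $(Av)_i\ge g$, so $y_i=-(Av)_i-(Rv)_i<0$. Then $\nu<0$, and every coordinate of $y$ is negative. This contradicts $\mathbf 1^\top y=0$. Zeros in $T$ are excluded symmetrically. Hence no minimizer has a zero coordinate, and $y=\nu\mathbf 1=0$.

Now suppose $x\perp\mathbf 1$ is not parallel to $v$ and $x^\top(L_W-\lambda)x\le0$. Put $h=x-(\sum_Sx_i)v\in\mathcal V\setminus\{0\}$. Since $(L_W-\lambda)v=0$, the quadratic form of $L_W-\lambda$ is nonpositive on the line $v+\mathbb Rh$. Where this line leaves $\mathcal P$, we obtain a minimizer with a zero coordinate, a contradiction. □

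For $R=0$ this gives the noiseless result of [2, Lemma 6].

### A.2 Bounds on the Noise

Let $R^i$ be $R$ with row and column $i$ set to zero. We define two objects that depend on the noise only through $R^i$.

- Let $v^i$ be a measurably chosen minimizer of $w^\top L_{A+R^i}w/\|w\|^2$ over $\mathcal P_i$, with value $\lambda^i$.
- If $\|R^i\|\le ag/2$, let $\Phi_i(y)$ solve $(L_{A+F}-R^i,y,\mathcal P_i)$. Otherwise put $\Phi_i=0$. By (3) and Lemma 4, $\Phi_i$ is $2/(ag)$-Lipschitz.

For $t>0$ and $\zeta\ge m^{-1/2}$, consider the following events.

- **(N1)** $\max|R_{ij}|\le2t$; $\ \|R\mathbf 1\|_\infty,\|z\|_\infty\le t\sqrt m$; and $|\mathbf 1_S^\top R\mathbf 1_T|\le t\sqrt{ab}$.
- **(N2)** $\|R\|\le\zeta t\sqrt m$.
- **(N3)** $|(Rv^i)_i|\le t\|v^i\|$ for all $i$.
- **(N4)** $|(R\Phi_i(y))_i|\le t(\|\Phi_i(0)\|+g/\tau)$ for all $i$ and all $y$ with $\|y\|_1\le5ag^2/\tau$.

We use two published facts, in which $C$ is an absolute constant and $x\ge0$.

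*Operator norm* [13, Corollary 4.4.8]. With probability at least $1-4e^{-x^2}$, we have $\|R\|\le C\sigma(\sqrt m+x)$.

*Talagrand's comparison inequality* [13, Theorems 8.5.5 and 8.6.1]. Let $(Z_y)$ be a process indexed by a bounded set $Y\subset\mathbb R^m$. Suppose each increment $Z_y-Z_{y'}$ is subgaussian with scale $s\|y-y'\|$. Then, with $\xi$ a standard Gaussian vector and with probability at least $1-2e^{-x^2}$,
$$\sup_{y,y'}|Z_y-Z_{y'}|\le Cs\Big(\mathbb E\sup_{y\in Y}\xi^\top y+x\operatorname{diam}Y\Big).$$

**Lemma 6.** *(a) Under the hypothesis of Theorem 1(a), with $c$ small enough, (N1)–(N4) hold at all splits in $\mathcal S$ with $t=\tau/100$ and $\zeta=1$, with probability at least $1-\delta$.*

*(b) Under the hypothesis of Theorem 1(b), (N1)–(N3) hold at all splits in $\mathcal S$ with $t=(1-\epsilon/2)\Gamma/\sqrt m$ and $\zeta=C'/\sqrt{\log m}$, with probability at least $1-12N^{-\epsilon}$. Here $C'$ is absolute.*

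*Proof.* Put $q=e^{-t^2/(2\sigma^2)}$. Apply the subgaussian tail bound, conditioning on $R^i$ for (N3). At one split, (N1) or (N3) fails with probability at most $m^2q^4+7mq$.

For (N4), condition on $R^i$. The process $Z_y=(R\Phi_i(y))_i$ has subgaussian increments with $s=2\sigma/(ag)$. The unit $\ell_1$ ball has diameter $2$ and Gaussian width at most $\sqrt{2\log(2m)}$. Over the ball of radius $5ag^2/\tau$ we therefore have, with probability at least $1-2e^{-x^2}$,
$$\sup_y|Z_y-Z_0|\le10C\,\frac{\sigma g}\tau\big(\sqrt{2\log(2m)}+2x\big).$$
Also $|Z_0|\le t\|\Phi_i(0)\|$ with probability at least $1-2q$.

In case (a), $t\ge\sigma\sqrt{\log(n/\delta)}/(100c)$. Take $x$ to be a large constant times $\sqrt{\log(n/\delta)}$, and then take $c$ small. A union bound over at most $n$ splits and $n$ indices finishes this case.

In case (b), $t\ge\sigma\sqrt{2(1+\epsilon)\log N}$, so $q\le N^{-1-\epsilon}$. The operator norm bound with $x=\sqrt{2\log N}$ gives (N2). The total failure probability is at most $N^{-2}+7N^{-\epsilon}+4/N$. □

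### A.3 The Case of a Spectral Gap

**Lemma 7.** *Assume (N1)–(N3), and put*
$$G=\Gamma-\lambda,\qquad K=G-(1+\zeta)t\sqrt m,\qquad\kappa=\frac{\zeta t\sqrt m}K,\qquad\theta=\frac1a\Big(1+\frac{mr}G\Big).$$
*If $K>0$ and $\kappa<1/4$, then every minimizer $v$ with $v_i=0$ satisfies*
$$|(Rv)_i|\le t\sqrt m\,\frac{1+4\kappa}{1-4\kappa}\Big(\sqrt{\theta/b}+2\kappa\theta\Big).\tag{5}$$

*Proof.* By (3), (N1) and (N2), $L_W-\lambda\succeq K$ on $\mathcal V$.

*Step 1: leaving out row $i$.* On vectors that vanish at $i$, the bilinear forms of $L_W$ and $L_{A+R^i}$ differ by $\Delta=\operatorname{diag}(R_{i1},\dots,R_{im})$. Since $v\in\mathcal P_i$, it follows that $|\lambda-\lambda^i|\le2t$.

The vector $v^i$ solves $(L_W-\lambda,(\Delta+\lambda^i-\lambda)v^i,\mathcal P_i)$, and $v$ solves $(L_W-\lambda,0,\mathcal P_i)$. Lemma 4 gives $\|v-v^i\|\le4t\|v^i\|/K\le4\kappa\|v^i\|$. By (N2) and (N3),
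$$|(Rv)_i|\le t\|v^i\|+\|R\|\frac{4t\|v^i\|}K\le(1+4\kappa)t\|v^i\|\le\frac{1+4\kappa}{1-4\kappa}\,t\|v\|.$$

*Step 2: a maximum principle.* Let $x$ solve $(L_A-\lambda,0,\mathcal P)$, and put $y=(L_A-\lambda)x$. Let $x_j$ and $x_k$ be the largest and smallest coordinates of $x$ on $S$. Moving a little mass from $j$ to $k$ stays in $\mathcal P$, so $y_j\le y_k$. Moreover, using $x_k\le1/a$,
$$y_j\ge g(ax_j-1)-r(bx_j+1)-\lambda x_j=Gx_j-g-r,$$
$$y_k\le g(ax_k-1)-\lambda x_k=(G+br)x_k-g\le(G+br)/a-g.$$
Thus $x_j\le\theta$. The same argument on $T$, with $bg-ar-\lambda\ge G$ in place of $G$, bounds $|x|$ there by $a\theta/b$. Hence $\|x\|_\infty\le\theta$ and $\|x\|^2\le\theta+a\theta/b=m\theta/b$.

*Step 3: comparison.* The vector $x$ also solves $(L_W-\lambda,L_Rx,\mathcal P)$, and
$$\|L_Rx\|\le\|R\mathbf 1\|\|x\|_\infty+\|R\|\|x\|\le2\|R\|\theta\sqrt m.$$
Lemma 4 gives $\|v-x\|\le2\kappa\theta\sqrt m$. Substituting the resulting bound on $\|v\|$ in Step 1 proves (5). □

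### A.4 The Case Without a Spectral Gap

**Lemma 8.** *Assume (N1), (N2) and (N4) with $t=\tau/100$ and $\zeta=1$. Put $\mu=ag^2/\tau$. If $|\lambda|\le\mu$ and $\tau\sqrt m\le\min\{4\mu,2ag\}$, then every minimizer $v$ with $v_i=0$ satisfies $|(Rv)_i|<g$.*

*Proof.* We have $\|R^i\|\le\|R\|\le ag/2$, so $M=L_{A+F}-R\succeq ag/2$ on $\mathcal V$. The minimizer $v$ solves $(M,y,\mathcal P)$ with
$$y=(L_F+\lambda-D_R)v.$$
The signs of $v$ give $\|L_Fv\|_1=2\phi$. By (4), $\phi\le\mu+2t\sqrt m$. Since $\|v\|_1=2$,
$$\|y\|_1\le4\mu+6t\sqrt m\le5\mu.$$

Because $L_{A+F}u=0$, the vector $u$ solves $(M,-Ru,\mathcal P)$. Lemma 4 gives $\|v-u\|\le10g/\tau+\|u\|$. The bound $\tau\le4\mu$ gives $\|u\|\le\sqrt{2/a}\le3g/\tau$. Hence $\|v\|\le16g/\tau$.

The bilinear forms of $R$ and $R^i$ agree on vectors that vanish at $i$. So $v=\Phi_i(y)$, and the Lipschitz bound gives $\|\Phi_i(0)\|\le26g/\tau$. By (N4), $|(Rv)_i|\le27tg/\tau<g$. □

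### A.5 Final Steps

Work on the event of Lemma 6. We verify the hypothesis of Lemma 5 at each split. If $4t<g$, then (N1) already gives $|(Rv)_i|\le2t\|v\|_1<g$. So assume $4t\ge g$.

*Part (a).* Here $\tau\ge25g$, so $\tau=\tau_0$. With $\mu=ag^2/\tau\le ag$, equation (2) reads $\tau\sqrt m=\Gamma+\mu$. Thus $\tau\sqrt m+br\le2ag$. In particular $\tau\sqrt m\le2ag$ and $mr\le4ag$.

Suppose first that $\Gamma-\lambda\ge\tau\sqrt m/2$. Then $K\ge0.48\,\tau\sqrt m$ and $\kappa\le1/48$. Since $\theta\ge1/b$, we also have $\sqrt{\theta/b}\le\theta\le10g/(\tau\sqrt m)$. The right side of (5) is at most $0.13g$.

Otherwise, (4) and (N1) give
$$\tau\sqrt m/2-\mu<\lambda\le2t\sqrt m=\tau\sqrt m/50.$$
Hence $\tau\sqrt m\le4\mu$ and $|\lambda|\le\mu$, and Lemma 8 applies.

*Part (b).* The $o(1)$ terms below tend to zero as $m\to\infty$, at rates depending only on $\epsilon$. From $g/4\le t\le ag/\sqrt m$ we get $a\ge\sqrt m/4$. By (4) and (N1), $\lambda\le tm/\sqrt{ab}\le\Gamma\sqrt{2/a}=o(\Gamma)$. Using $\Gamma+mr=a(g+r)$, we obtain
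$$K\ge(\epsilon/2-o(1))\Gamma,\qquad\kappa=o(1),\qquad\theta\le(1+o(1))\frac{g+r}\Gamma.$$
Since $0<\Gamma\le b(g-r)$, we have $r<g$ and $\theta/b\le(1+o(1))g^2/\Gamma^2$. The right side of (5) is therefore at most $(1-\epsilon/2+o(1))g$. This is less than $g$ for $m\ge m_0(\epsilon)$. □

## B Proof of Theorem 2

We keep the notation of Appendix A, with $m=n$. For $B\subseteq S$ of size $k$, let $A^B$ equal $g$ within each child, $-r$ between $B$ and $T$, and $0$ elsewhere. This matrix has type $(a,b,g,r)$. That a wide range can produce a spiked Fiedler vector was observed in [2, Appendix E].

Put $d=W\mathbf 1$. For $A=A^B$, the quantity $d_i-(R\mathbf 1)_i$ equals $\Gamma$ on $B$, $ag$ on $S\setminus B$, and $bg-kr$ on $T$.

**Lemma 9.** *Let $A=A^B$. Suppose that $\mathbf 1_S^\top R\mathbf 1_T\le abg$ and that HS recovers the split. Then its Fiedler vector is a multiple of a minimizer $v\in\mathcal P$, and $\lambda\le\min_id_i$. With $\omega=\sum_Bv_i$,*
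$$(d_i-\lambda)v_i=(Rv)_i+\begin{cases}g+r&i\in B,\\ g&i\in S\setminus B,\\ -g-r\omega&i\in T.\end{cases}\tag{6}$$

*Proof.* The Fiedler vector has the correct weak signs and sums to zero, so a multiple of it lies in $\mathcal P$. Thus $\lambda$ is the smallest eigenvalue on $\mathbf 1^\perp$, and (6) is the eigenvector equation. By (4), $\lambda\le ng$, so $L_W+g\mathbf 1\mathbf 1^\top\succeq\lambda I$. The diagonal of this matrix is $d$. □

We use two classical facts about $k\le n$ independent standard Gaussians. If $k\to\infty$, their minimum is $-(1+o(1))\sqrt{2\log k}$ w.h.p. If $k\ge2$, the two smallest differ by at least $1/\log n$ w.h.p. The second fact holds because the spacing times $\sqrt{2\log k}$ has an exponential limit as $k\to\infty$, and it is immediate for bounded $k$.

**Construction.** If $br\ge2ag$, then $\tau=g$, and replacing $r$ by $2ag/b$ leaves $\tau$ unchanged. A matrix with the smaller range also has the original type. So assume $r\le2g$.

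Let $k=\min\{a,\lfloor n^{1/5}\rfloor\}$ and $A=A^B$. Put independent $\mathcal N(0,\sigma^2)$ noise between $B$ and $T$, and no noise elsewhere. Write $t=\sigma\sqrt{\log n}=30\tau$.

By (2), $\tau\le g\max\{1,2a/\sqrt n\}=o(g\sqrt{ab})$. So w.h.p. $\mathbf 1_S^\top R\mathbf 1_T\le abg$ and $\max|R_{ij}|\le2t$. On these events and the other high-probability events below, suppose that HS succeeds. We derive a contradiction.

**A spike.** Let $\psi=\max\{g/\tau,n^{-1/4}\}\le1$. We claim that $\omega\ge\psi/2$. This is clear if $k=a$. Otherwise $\min_B(R\mathbf 1)_i\le-t\sqrt n/3$. Since $\tau\ge\tau_0$, Lemma 9 and (2) give
$$-\lambda\ge10\tau\sqrt n-\Gamma\ge\tau\sqrt n+ag^2/\tau\ge ag\psi,$$
where the last step uses the AM–GM inequality. On $S\setminus B$, (6) now gives $v_i=g/(ag-\lambda)\le1/(a(1+\psi))$. The claim follows.

Let $p$ minimize $d_i$ over $B$. For every other $i\in B$ we have $d_i-\lambda\ge\sigma\sqrt b/\log n$. By (6),
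$$v_i\le\frac{(3g+4t)\log n}{\sigma\sqrt b}\le n^{-1/2+o(1)}.$$
These coordinates sum to at most $n^{-3/10+o(1)}=o(\psi)$. Hence $v_p\ge\psi/3$.

**A wrong sign.** For $i\in B$, let $U_i=\{j\in T:R_{ij}\ge t/2\}$. Each $j\in T$ belongs to $U_i$ independently with probability $n^{-1/8-o(1)}$. So w.h.p. $|U_i|\ge n^{4/5}$ for all $i\in B$. Conditioning on row $i$ shows that, w.h.p., for all distinct $i,l\in B$ the average of $R_{lj}$ over $j\in U_i$ is at most $2tn^{-2/5}$ in absolute value.

For $j\in T$ the left side of (6) is nonpositive, so $(Rv)_j\le3g$. Averaging over $U_p$ gives
$$3g\ge tv_p/2-2tn^{-2/5}\ge(1-o(1))\,t\psi/6\ge(5-o(1))g.$$
This is a contradiction. □

## C Proof of Theorem 3

Put $t=\sigma\sqrt{2\log n}=\rho t_*$ and $Q=t_*\sqrt n$. Let $n_i\in\{a,b\}$ be the size of the child containing $i$. Implicit constants may depend on $g,r,\eta,\rho$. All estimates on the noise below hold w.h.p.

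The Gaussian tail bound gives (N1), and $\|R\|=O(\sigma\sqrt n)=o(Q)$. In particular $\sum_iz_i|u_i|=O(t)$, and $\lambda\le O(t)$ by (4).

Let $\bar v$ and $\bar\lambda$ be the minimizer and the minimum when $R=0$. By Lemma 5, $\bar v$ is an eigenvector of $L_A$ with no zero coordinate. Also $|\lambda-\bar\lambda|\le\|L_R\|$.

### C.1 Recovery Below the Threshold

Let $\rho<1$. For $\gamma>0$, apply Theorem 1(b) to the first split. Now assume $\gamma\le0$, so that $t=O(n^{1/4})$ and $Q=o(n)$.

**Lemma 10.** *W.h.p., every minimizer $v$ with $v_i=0$ satisfies $|(Rv)_i|\le t\|v\|+o(1)$.*

*Proof.* We use the decoupling of [8, Proposition 2.10], which we verify directly. Let $\tilde R$ be a copy of $R$, let $\xi_0\sim\mathcal N(0,\sigma^2)$, and let $\xi_1,\dots,\xi_n\sim\mathcal N(0,(n+2)\sigma^2)$, all independent. Put $X=\operatorname{diag}(\xi_j+\xi_0)-\tilde R$.

On $\mathbf 1^\perp$, the centered Gaussian processes $x^\top Xx$ and $x^\top L_Rx$ have the same covariance at $(x,w)$, namely
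$$\sigma^2\Big(n\sum_jx_j^2w_j^2+\|x\|^2\|w\|^2+2(x^\top w)^2\Big).$$
So we may assume $L_R=\Pi X\Pi$, where $\Pi$ projects onto $\mathbf 1^\perp$. For $v\in\mathcal P_i$ this gives
$$(Rv)_i=-(L_Rv)_i=(\tilde Rv)_i+\mathbf 1^\top Xv/n.$$
The last term is at most $2\|X\mathbf 1\|_\infty/n=O(t/\sqrt n)=o(1)$ in absolute value.

On $\mathcal P_i$ the Rayleigh quotient does not involve row $i$ of $\tilde R$. Its minimum over $\mathcal P_i$ is concave in $(\xi_1,\dots,\xi_n)$, so it is almost surely differentiable. Any $w$ attaining it yields the supergradient $(w_j^2/\|w\|^2)_j$, and this vector determines $w\in\mathcal P$. Hence $w$ is almost surely unique, and it is independent of row $i$ of $\tilde R$. A union bound gives $|(\tilde Rw)_i|\le t\|w\|$ for all $i$. Finally, a minimizer $v$ with $v_i=0$ must equal this $w$. □

By Lemmas 5 and 10, it suffices to prove $\|v\|\le(1+o(1))g/t_*$ for every minimizer. We may assume $\|v\|\ge g/t_*$, so that $\|v\|^{-2}=o(Q)$.

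Let $E_{ij}=A_{ij}-g\ge0$ within each child, and $E_{ij}=0$ across the split. Put
$$h_i=gn_i-f_i\ge\max\{\Gamma,\,ag-f_i\},\qquad H=L_E+\operatorname{diag}(h).$$
Then $L_A=H-g(\mathbf 1_S\mathbf 1_S^\top+\mathbf 1_T\mathbf 1_T^\top)+F$. So $v^\top L_Av\ge v^\top Hv-2(g+r)$, and
$$\lambda\ge\frac{v^\top(H+D_R)v}{\|v\|^2}-o(Q).\tag{7}$$
We have $L_E\succeq0$, $\|D_R\|\le Q$ and $\sum_if_iv_i^2\le\phi\|v\|$. Together with (7) and (4), these give
$$\lambda\ge\Gamma-2Q,\qquad\|v\|\le\frac\phi{ag-\lambda-2Q},\qquad\phi\le-\lambda+2Q.\tag{8}$$

**The case $\gamma<0$.** Here (8) gives $\|v\|\le|\Gamma|/(ag+|\Gamma|)+o(1)=g/t_*+o(1)$, as required.

**The case $\gamma=0$.** Here $Q\asymp n^{3/4}$. By (8), $|\lambda|$ and $\phi$ are $O(Q)$, and $\|v\|\le(1+o(1))\phi/(ag)=O(n^{-1/4})$. Since $Q/(\sqrt2\,ag)=g/t_*$, it remains to prove
$$\phi\le-\lambda+o(Q)\qquad\text{and}\qquad-\lambda\le(1+o(1))Q/\sqrt2.\tag{9}$$

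*First bound.* The vector $v$ solves $(L_{A+F},y,\mathcal P)$ with $y=(L_F+\lambda-D_R+R)v$, and
$$\|y\|_1\le O(Q)+\sqrt n\,\|R\|\|v\|=o(n).$$
Let $I=\{i\in S:v_i>1/a\}$ and $\chi=\mathbf 1_I-(|I|/a)\mathbf 1_S$. For small $s>0$ we have $v-s\chi\in\mathcal P$. Therefore
$$\|y\|_1\ge\chi^\top L_{A+F}v=\sum_{i\in I,\,j\in S\setminus I}A_{ij}(v_i-v_j)\ge g\sum_{i\in I}(av_i-1)=\frac{ag}2\sum_{i\in S}|v_i-u_i|.$$
The same argument applies on $T$, so $\|v-u\|_1=o(1)$. Thus $\sum_iz_i|v_i|=o(Q)$, and (4) gives the first bound in (9).

*Second bound.* We use $|\bar v|$ as a landscape function, as in [7]. For a symmetric matrix $M$ and a positive vector $x$,
$$w^\top Mw=\sum_i\frac{(Mx)_i}{x_i}w_i^2-\sum_{i<j}M_{ij}x_ix_j\Big(\frac{w_i}{x_i}-\frac{w_j}{x_j}\Big)^2.$$
The matrix $H$ is block diagonal with nonpositive off-diagonal entries. The eigenvector equation for $\bar v$ reads $(H-\bar\lambda)|\bar v|=g\mathbf 1+F|\bar v|$. Hence $H\succeq\operatorname{diag}(\bar\lambda+g/|\bar v_i|)$.

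We also have $H\succeq\operatorname{diag}(h)\succeq0$ and $\bar\lambda\ge\lambda-\|L_R\|\ge-4Q$. Averaging the two lower bounds on $H$, with $\ell=\log n$, gives
$$H\succeq\operatorname{diag}\Big((1-1/\ell)h_i+\frac g{\ell|\bar v_i|}-\frac{4Q}\ell\Big).$$

Consider the deterministic set $J=\{i:f_i\ge ag/2,\ |\bar v_i|\ge g/(2\ell Q)\}$. By (4) with $R=0$, $\sum_if_i|\bar v_i|=-\bar\lambda\le4Q$. So $|J|=O(\ell Q^2/n)=O(\sqrt n\log n)$, and
$$\max_{i\in J}|(R\mathbf 1)_i|\le(1+o(1))\sigma\sqrt{n\log n}\le(1+o(1))Q/\sqrt2.$$
The displayed diagonal is at least $-o(Q)$ on $J$, and at least $2Q-o(Q)$ off $J$. Thus $H+D_R\succeq-(1+o(1))Q/\sqrt2$. Now (7) gives the second bound in (9). This proves part (a). □

### C.2 Failure Above the Threshold

Let $\rho>1$ and $A=A^B$, with $k=o(n)$ chosen below. The vector $R\mathbf 1$ is distributed as i.i.d. $\mathcal N(0,(n-2)\sigma^2)$ variables plus a common $\mathcal N(0,\sigma^2)$ shift. So the Gaussian facts of Appendix B apply to it.

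Suppose that HS succeeds. Lemma 9 applies, and (4) and (6) give
$$-\lambda=br\omega+kr-\sum_iz_i|v_i|,\tag{10}$$
$$(Rv)_j\ge-g\quad\text{for all }j\in S\setminus B.\tag{11}$$

Fix $\alpha\in(0,1)$. For each $i$, let $U_i=\{j\in S\setminus B:R_{ij}\operatorname{sign}(u_i)\le-\alpha t\}$. All these sets have size $n^{1-\alpha^2-o(1)}$. Conditioning on row $i$ shows that, for all $l\ne i$, the average of $R_{jl}$ over $j\in U_i$ is $O(t/\sqrt{|U_i|})$. Averaging (11) over $U_i$ and using $\|v\|_1=2$ gives
$$\alpha\|v\|_\infty\le g/t+n^{-(1-\alpha^2)/2+o(1)}.\tag{12}$$

**The case $\gamma<0$.** Take $k=1$. Then $\lambda\le\Gamma+O(\sqrt n)$, and (10) gives
$$\|v\|_\infty\ge\omega\ge|\Gamma|/(br)-o(1)=g/t_*-o(1).$$
This contradicts (12) when $\alpha>1/\rho$.

**The case $\gamma>0$.** Here $t\sqrt n=\rho\Gamma\asymp n$. Choose $\epsilon>0$ with $\rho\sqrt{1-\epsilon}>1$, and take $k=\lfloor n^{1-\epsilon}\rfloor$. Then
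$$\lambda\le\min_Bd_i=\big(1-\rho\sqrt{1-\epsilon}+o(1)\big)\Gamma=-\Omega(n).$$
Since $\alpha$ may be arbitrarily small, (12) gives $\|v\|_\infty\le n^{-1/2+o(1)}$.

Among $\ell$ standard Gaussians, the expected number below $-(1-x)\sqrt{2\log\ell}$ is at most $\ell^{2x}$. Apply this separately to $B$, $S\setminus B$ and $T$. For each fixed $\epsilon'>0$, all but $n^{\epsilon'}$ indices then satisfy $d_i-\lambda\ge c'n$, for some constant $c'>0$. By (6),
$$c'n\big(\|v\|^2-n^{\epsilon'}\|v\|_\infty^2\big)\le\sum_i(d_i-\lambda)v_i^2\le2(g+r)+\|R\|\|v\|^2.$$
Since $\|R\|=o(n)$, we obtain $\|v\|\le n^{-1/2+o(1)}$.

By Cauchy–Schwarz, any $n^{1-\Omega(1)}$ coordinates of $v$ have $\ell_1$ mass $o(1)$. This applies to $B$, and to $\{i:|z_i|>\epsilon'n\}$ for each fixed $\epsilon'>0$. Then (10) gives $\lambda=o(n)$, a contradiction.

**The case $\gamma=0$.** Here $br=ag$ and $\sigma\asymp n^{1/4}/\sqrt{\log n}$. Take $k=\lfloor\sqrt n/\log^4n\rfloor$. Then
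$$-\lambda\ge-\min_Bd_i=(\rho+o(1))Q/\sqrt2.$$
For $R=0$, equations (6) and (10) give $|\bar\lambda|=brk(g+r)/|\bar\lambda|+kr$, so $|\bar\lambda|=O(\sqrt{nk})$. Hence $|\lambda|=O(Q)$, and (10) gives $\omega=O(n^{-1/4})$.

Write $v=v_B+v'$ for the parts of $v$ on and off $B$, and let $u'$ be the part of $u$ off $B$. Let $\Lambda$ be diagonal, with entries $1/(gn_i)$ off $B$ and $0$ on $B$. Rearranging (6) off $B$ gives
$$v'=u'+\Lambda Rv_B+w,\qquad\|w\|=O\big(Q\|v'\|/n+\omega/\sqrt n\big).$$
We have $\|\Lambda Rv_B\|=O(\|R\|\omega/n)=o(n^{-1/2})$. It follows in turn that $\|v'\|=O(n^{-1/2})$, $\|w\|=O(n^{-3/4})$ and $\|v'-u'\|=o(n^{-1/2})$. So $\|v-u\|_1=o(1)$, and (10) yields
$$\omega\ge(\rho-o(1))\frac Q{\sqrt2\,ag}=(\rho-o(1))\frac g{t_*}.$$

Let $p$ minimize $d_i$ over $B$. The three parts of $Rv$ satisfy
$$\|Rv_B\|_\infty=O(t\omega)=O(1),\qquad\|Ru'\|_\infty=O(t/\sqrt n)=o(1),\qquad\|R(v'-u')\|=o(\sigma).$$
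Sum (6) over $B\setminus\{p\}$, and use the spacing bound and Cauchy–Schwarz. This gives
$$\omega-v_p\le\frac{\log n}{\sigma\sqrt n}\,O\big(k+\sigma\sqrt k\big)=o(n^{-1/4}).$$

Now let $j\in S\setminus B$ and $l\in B$. Given row $l$, the entry $(R\Lambda R)_{jl}$ is a centered Gaussian with standard deviation $O(\sigma^2/\sqrt n)$. So all these entries are $O(t\sigma/\sqrt n)=o(1)$. Also $\|Rw\|=o(1)$. Therefore, uniformly over $j\in S\setminus B$,
$$(Rv)_j=R_{jp}v_p+o(1).$$
The set $U_p$ is nonempty, and any $j\in U_p$ has $(Rv)_j\le-\alpha\rho^2g+o(1)$. For $\alpha>\rho^{-2}$ this contradicts (11). This proves part (b). □
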